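\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A short proof of the upper bound on the number of
Branch-and-Bound steps for the subset sum problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the Branch-and-Bound algorithm for the subset sum problem that always
branches on the heaviest free item. For $n$ items of positive weight that do not
all fit together, Kolpakov and Posypkin bounded the number of steps of this
algorithm in terms of $n$ and the least number $t$ such that no $t$ items fit.
We give a short self-contained proof of their bound for all values of $n$ and $t$.
After one element is added to the ground set, the leaves of the search tree form
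a single antichain, whose size can be estimated by Sperner's double counting argument.
\end{abstract}

\section{Introduction}

The Branch-and-Bound method solves an optimization problem by splitting it into
subproblems until each of them can be solved or rejected at once. The number of
subproblems processed is a natural measure of its complexity. We study this number
for the {\em subset sum problem}
\begin{equation}
\label{eq:ssum}
\begin{array}{l}
\mbox{maximize } \sum_{i\in N} w_i x_i,\\
\mbox{subject to } \sum_{i\in N} w_i x_i\le C,\\
x_i\in\{0,1\},\ i\in N,
\end{array}
\end{equation}
where $N=\{1,\dots,n\}$. Throughout the paper the items are numbered so that
$w_1\ge\dots\ge w_n>0$, and we assume that $0<C<w_1+\dots+w_n$. (If all the items
fit together, the problem is solved in one step.) The data need not be integers.

Jeroslow~\cite{Jeroslow} and Finkelshtein~\cite{Finkel} showed that the method can
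take exponentially many steps even if all weights are equal. For the
{\em majoritarian} variant, which branches on the heaviest free item,
Grishukhin~\cite{Grish} obtained the upper bound
$2\binom{n+1}{\lfloor n/2\rfloor+1}-1$. Kolpakov and Posypkin gave bounds that
depend on the coefficients and hold for any branching rule~\cite{KP10}, and later
proved that the majoritarian rule is optimal for the subset sum
problem~\cite{KP17}. In~\cite[Theorem~3]{KP15} they refined Grishukhin's bound by
means of the parameter
\begin{equation}
\label{eq:t}
t=\min\{k\in N:\ w_{n-k+1}+\dots+w_n>C\}.
\end{equation}
Their proof, the only one known to us, assigns a pair of antichains to the search
tree and then solves two extremal problems for such pairs.

In this paper we prove the same theorem using one antichain in place of a pair.
We keep the labelling of leaves from~\cite{KP15}. The two kinds of labels are then
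merged by adding an element to the ground set, a standard device in the theory of
monotone Boolean functions. This leads to a known problem: to bound an antichain
none of whose members lies inside a given set. It was solved by Lih~\cite{Lih},
and Griggs~\cite{Griggs} obtained stronger results. We prove the bound we need
directly, by the replacement argument of Sperner~\cite{Sperner}. Our contribution
is thus the reduction to this problem and the resulting proof, which relies on no
external results.

\section{Preliminaries}
\label{sec:pre}

For $X\subseteq N$ put $w(X)=\sum_{i\in X}w_i$. The set $X$ is a {\em packing} if
$w(X)\le C$, and a {\em cover} otherwise. Maximal packings and minimal covers are
understood with respect to inclusion. The {\em size} of a set is the number of its
elements. By~(\ref{eq:t}), the largest size of a packing is $t-1$.

A family of sets is an {\em antichain} if none of its members is a proper subset
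of another. Put $M=N\cup\{n+1\}$ and define a family of subsets of $M$ by
\[
{\cal F}=\{X:\ X\mbox{ is a minimal cover}\}\cup
\{Y\cup\{n+1\}:\ Y\mbox{ is a maximal packing}\}.
\]

\begin{proposition}
\label{prop:anti}
The family ${\cal F}$ is an antichain, and the largest size of its members is~$t$.
\end{proposition}

{\bf Proof.} Two different members of the same kind are incomparable by minimality
or maximality. A cover $X$ does not contain $Y\cup\{n+1\}$, since $n+1\notin X$.
It is not contained in $Y\cup\{n+1\}$ either, since every subset of a packing is
a packing.

Each member of ${\cal F}$ is a packing with one element added, so its size is at
most~$t$. A packing of size $t-1$ is maximal and gives a member of size~$t$.~$\Box$

\section{The Branch-and-Bound Algorithm}
\label{sec:bnb}

We describe the majoritarian Branch-and-Bound (MBnB) algorithm of~\cite{KP15} in
terms of sets. A {\em subproblem} is a pair $(k,X)$, where $0\le k\le n$ and
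$X\subseteq\{1,\dots,k\}$. In this subproblem the variables $x_1,\dots,x_k$ are
fixed, and $X$ consists of the indices of those equal to~$1$. Giving all free
variables the value $0$ or the value $1$ produces, respectively, the sets
\[
X\qquad\mbox{and}\qquad Y=X\cup\{k+1,\dots,n\}.
\]

{\bf\underline{MBnB algorithm}}

{\bf Step 1.} Start a list with the subproblem $(0,\emptyset)$, and record
$\emptyset$ as the best packing found.

{\bf Step 2.} Take any subproblem $(k,X)$ off the list.
\begin{itemize}
\item If $w(X)>C$ (the {\em C0-condition}), reject it.
\item If $w(Y)\le C$ (the {\em C1-condition}), then $Y$ solves it. Record $Y$ if
it is heavier than the best packing found.
\item Otherwise $X\ne Y$, so $k<n$. Put the subproblems $(k+1,X)$ and
$(k+1,X\cup\{k+1\})$ on the list.
\end{itemize}

{\bf Step 3.} Repeat Step 2 until the list is empty.

\medskip
The {\em MBnB complexity} $S$ of the problem is the number of subproblems processed.
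It does not depend on how ties between equal weights are broken, because both
conditions involve only the remaining capacity and the weights of the free items.
The processed subproblems form a rooted tree in which every inner node has two
children. Hence $S=2L-1$, where $L$ is the number of leaves.

\begin{proposition}
\label{prop:leaves}
$L\le|{\cal F}|$.
\end{proposition}

{\bf Proof.} Let $(k,X)$ be a leaf. The root satisfies neither condition, so
$k\ge1$. The parent $(k-1,X\setminus\{k\})$ also satisfies neither condition,
that is,
\[
w(X\setminus\{k\})\le C<w(Y\cup\{k\}).
\]
If $w(X)>C$, then $k\in X$. As $k$ is a lightest item of $X$, the left inequality
shows that $X$ is a minimal cover, and we label the leaf by~$X$. If $w(Y)\le C$,
then $k\notin Y$. As $k$ is a lightest item of $N\setminus Y$, the right inequality
shows that $Y$ is a maximal packing, and we label the leaf by $Y\cup\{n+1\}$.

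All labels belong to ${\cal F}$. Two different leaves fix some variable $x_j$ to
opposite values, so exactly one of their labels contains~$j$.~$\Box$

\section{A property of antichains}
\label{sec:anti}

For $t>n/2$ the following bound is the theorem of Lih~\cite{Lih}. For smaller $t$
it is also a consequence of the results of Griggs~\cite{Griggs}. As usual,
$\binom{a}{b}=0$ for $a<b$.

\begin{lemma}
\label{lem:anti}
Let $G\subseteq M$, let $t$ be any positive integer, and put
$r=\min\{t,\lfloor n/2\rfloor+1\}$. Let ${\cal H}$ be an antichain of subsets of $M$
of size at most~$t$, none of which is contained in~$G$. Then
\[
|{\cal H}|\le\binom{n+1}{r}-\binom{|G|}{r}.
\]
\end{lemma}

{\bf Proof.} Call a subset of $M$ {\em admissible} if it is not contained in~$G$.
The right-hand side counts the admissible sets of size~$r$. So it suffices to turn
${\cal H}$ into a family of such sets without decreasing $|{\cal H}|$.

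Call two admissible sets {\em neighbours} if one is obtained from the other by
adding an element. An admissible set of size $k$ has exactly $n+1-k$ larger
neighbours. It has $k-1$ or $k$ smaller neighbours, because we may keep one
element outside $G$ and delete any other.

Suppose that the largest size $k$ in ${\cal H}$ exceeds~$r$. Then $t>r$, so
$r=\lfloor n/2\rfloor+1$ and $2k\ge n+3$. Let $V$ be the family of members of
size~$k$, and $V'$ the family of their smaller neighbours. Counting the pairs of
neighbours between $V$ and $V'$ gives
\[
(k-1)|V|\le(n+2-k)|V'|,\qquad\mbox{whence}\quad |V|\le|V'|.
\]
No member of $V'$ contains or equals a member of ${\cal H}\setminus V$, since
${\cal H}$ is an antichain. No member of $V'$ is a proper subset of a member of
${\cal H}\setminus V$, since the latter has size at most $k-1$. Thus replacing $V$
by $V'$ gives an antichain of admissible sets with at least as many members.
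Repeat this until all sizes are at most~$r$.

Now suppose that the smallest size $k$ in ${\cal H}$ is less than~$r$. Then
$2k\le n$. Let $V$ be the family of members of size~$k$, and $V'$ the family of
their larger neighbours. This time the count gives
\[
(n+1-k)|V|\le(k+1)|V'|,\qquad\mbox{whence}\quad |V|\le|V'|.
\]
By the same argument with inclusions reversed, we may again replace $V$ by~$V'$.
Repeat this until all sizes are equal to~$r$.~$\Box$

\section{The MBnB complexity bounds}
\label{sec:compl}

\begin{theorem}[Kolpakov and Posypkin~\cite{KP15}]
\label{th:main}
Let $w_1\ge\dots\ge w_n>0$ and $0<C<w_1+\dots+w_n$, and let $t$ be given
by~(\ref{eq:t}). Then for the MBnB complexity $S$ of problem~(\ref{eq:ssum}) we have
\[
S\le
\begin{cases}
\displaystyle 2\binom{n+1}{t}-1 & \mbox{if } t\le\lfloor n/2\rfloor+1,\\[3ex]
\displaystyle 2\left(\binom{n+1}{\lfloor n/2\rfloor+1}
-\binom{t}{\lfloor n/2\rfloor+1}\right)+1 & \mbox{if } t>\lfloor n/2\rfloor+1.
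\end{cases}
\]
\end{theorem}

{\bf Proof.} By Proposition~\ref{prop:anti}, there is a set $G\in{\cal F}$ of
size~$t$, and Lemma~\ref{lem:anti} applies to ${\cal H}={\cal F}\setminus\{G\}$.
With $r=\min\{t,\lfloor n/2\rfloor+1\}$, Proposition~\ref{prop:leaves} and the
lemma give
\[
S=2L-1\le 2|{\cal H}|+1\le 2\left(\binom{n+1}{r}-\binom{t}{r}\right)+1 .
\]
This is the first bound when $r=t$, and the second when $r<t$.~$\Box$

\section{Comparison of proofs}
\label{sec:comp}

Propositions \ref{prop:anti} and~\ref{prop:leaves} contain the same information
about the algorithm as Propositions 5--7 and~13 of~\cite{KP15}. The saving is in
the counting: Lemma~\ref{lem:anti} replaces all of Section~4 of that paper, with
its five propositions, seven lemmas and two theorems.

In~\cite{KP15} two antichains are moved simultaneously towards the middle of the
cube. They are moved up by double counting, as here. They are moved down by an
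explicit injection, built from a cyclic pairing of zeros and ones, which has to
be shown to avoid the subsets of a distinguished set. Even and odd $n$ are then
treated separately, and the range $t\le\lfloor n/2\rfloor+1$ is handled by a
different argument that counts maximal chains. With the extra element there is one
antichain and one target size~$r$. Avoiding the subsets of $G$ costs each set at
most one smaller neighbour, and the inequality $2k\ge n+3$ leaves room for this
loss.

The two extremal results of that section, Theorems 1 and~2 of~\cite{KP15}, are not
needed above, but they also follow from the lemma.

\begin{corollary}
Let $T'$ and $T''$ be antichains of subsets of $N$ such that no member of $T''$
is contained in, or equal to, a member of~$T'$. Put $m=\lfloor n/2\rfloor+1$.
\begin{enumerate}
\item If $T'$ has a member of size $s$, then
$|T'|+|T''|\le1+\binom{n+1}{m}-\binom{s+1}{m}$.
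\item If all members of $T'\cup T''$ have size at most $t$, where $1\le t\le m$,
then $|T'|+|T''|\le\binom{n+1}{t}$.
\end{enumerate}
\end{corollary}

{\bf Proof.} The family ${\cal A}=T''\cup\{Y\cup\{n+1\}:Y\in T'\}$ is an antichain
with $|T'|+|T''|$ members. In the first case it has a member $G$ of size $s+1$,
and we apply Lemma~\ref{lem:anti} to ${\cal A}\setminus\{G\}$ with $t=n+1$.
In the second case we first transfer the sets of size $t$ from $T'$ to $T''$, which
preserves the hypotheses. All members of ${\cal A}$ then have size at most~$t$.
Either ${\cal A}=\{\emptyset\}$, or the lemma applies to ${\cal A}$ with
$G=\emptyset$.~$\Box$

\section{Conclusion}

We have derived both bounds of Kolpakov and Posypkin from a single estimate for
an antichain in a set of $n+1$ elements. The order of branching is used only in
Proposition~\ref{prop:leaves}. The rest of the argument needs only that subsets
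of packings are packings and that the largest packing has size $t-1$.

According to~\cite{KP15}, the bounds are attained for $t\le\lfloor n/2\rfloor+2$
but not for $n=7$, $t=6$. Our proof gives the same bounds, so it does not settle
the question raised there of improving them for $t>\lfloor n/2\rfloor+2$.

\end{document}
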